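# Online Automatic Differentiation for analytic stream programs: memory bounds via holonomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forward-mode Automatic Differentiation (AD) differentiates a stream program with $n$ state variables and $p$ parameters online, storing $n+np$ reals. We ask which programs can do with less. We consider arbitrary analytic programs that are accessible and observable and have a generically invertible state Jacobian.

Such a Jacobian has a finest block-triangular form under state-dependent changes of basis. Suppose that its blocks have size at least $d$ and are *curved*, meaning that their products along a run are not locally determined by the end states. Let $r$ count the parameters that do not amount to a change of state coordinates. We prove that every exact online gradient algorithm eventually stores at least $n+(r-n)d^2/n$ reals, on almost every input. An explicit family attains this bound up to an additive $d^2$.

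For these programs, when $r\ge 2n$, memory $O(r)$ therefore forces a block of size $O(\sqrt n)$, and blocks of size $\sqrt n$ are achievable. With a single curved block and $r=p$, forward mode is optimal to the last real. The proof studies the Lie algebra of input variations that leave the state unchanged.

## Introduction

### Streams and AD

Lucatelli Nunes and Vákár [13] prove dual numbers AD correct for a functional language with recursive types. Among their motivations, they suggest that streams, which such types encode, could serve as an interface for online learning.

A learner that uses this interface must return the gradient of each output before it sees the next input. Reverse mode does so by retaining a growing record of the computation. Forward mode retains $p$ derivatives for each of the $n$ state variables.

### Online gradients in machine learning

For recurrent networks, forward mode is called real-time recurrent learning (RTRL) [18], and its cost has long prevented its use. One response is to design programs whose gradients need only $O(p)$ memory. The standard designs update each state variable separately [9, 15, 19].

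This raises a question about all possible designs. How much can the state variables of a program interact, if its exact gradients are to be cheap online?

### Our contributions

We give a lower bound that applies to each program individually, at any parameter value where it satisfies Assumption 3.1. That assumption asks for an accessible, observable, analytic program with generically invertible state Jacobian. The bound holds against algorithms with arbitrary differentiable primitives, comparisons and unlimited discrete storage.

1. We bound the memory from below in terms of the curved irreducible blocks of the state Jacobian (Theorem 6.1).
2. We deduce a square-root law for programs whose blocks are all curved (Corollary 6.3), and we show that it is sharp (Proposition 7.1).
3. For real block-diagonal programs with curved blocks, we give an explicit algorithm that is optimal for each program, up to at most $n^2$ reals and for almost every initial state (Theorem 7.2).

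These results concern exact gradients at a fixed parameter value, after sufficiently many steps. They do not cover approximate gradients or non-analytic source programs such as ReLU networks.

### Why does this matter, and where is the difficulty?

A worst-case bound, or a bound for one architecture, leaves open that a better designed program escapes it. One might hope to exploit sparsity, reversibility or a conservation law. Our theorem shows that none of these helps when the Jacobian forms a single curved block.

The difficulty is that an algorithm may use any nonlinear relation between the state and its $np$ derivatives, and the relation may change with time. Since the program is arbitrary, we cannot exclude such relations by choosing convenient weights. We show that, on curved blocks, the existence of any relation implies the existence of a linear relation of a very restricted form.

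**Prerequisites.** We use elementary measure theory and two classical facts about Lie algebras, recalled in Section 5.1.

**Convention.** "Analytic" means real-analytic, possibly with complex values. We repeatedly use that a nonzero analytic function on $\mathbb R^N$ vanishes only on a null set.

## 1 Key ideas

### Language

In the language of [13], a stream transformer has type $\mu\alpha.\,\mathbf{real}^m\to\mathbf{real}\times\alpha$. We study the transformers obtained by iterating a step

$$h_t=f(\theta,h_{t-1},x_t),\qquad y_t=\ell(\theta,h_{t-1},x_t).$$

Applied with tangent space $\mathbb R^p$, the dual numbers transformation carries along the *sensitivity* $J_t=\partial h_t/\partial\theta$. It obeys $J_{t+1}=AJ_t+B$, where $A=\partial_hf$ and $B=\partial_\theta f$.

### Blocks

We allow a change of basis that depends on the state, and bring $A$ into the finest possible block-triangular form. The sizes of the diagonal blocks measure how much the program mixes its state. A block is *curved* if some variation of the inputs changes its product along a run without changing the final state.

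A parameter direction is *removable* if its first-order effect on $f$ is that of a change of state coordinates. A parameter that occurs only in $\ell$ is an example. We write $r$ for the codimension of the removable directions.

### Memory statement

**Theorem 1.1 (Square-root law, special case of Theorem 6.1).** *Suppose that an analytic stream program satisfies Assumption 3.1, and that all its blocks are curved and have size at least $d$. For all large $t$ and almost every input, every exact online differentiator holds at least*

$$n+(r-n)\,\frac{d^2}{n}$$

*reals after step $t$.*

One might expect each parameter to cost $d$ reals. The factor is $d^2/n$ because up to $n/d$ identical blocks can share their sensitivities.

### A proof via holonomy

The memory is at least the dimension of the set of reachable pairs $(h_t,J_t)$. Input variations that fix $h_t$ move $J_t$ along affine vector fields $J\mapsto aJ+b$, and these fields generate a Lie algebra.

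On curved irreducible blocks, the linear parts $a$ act semisimply and kill no nonzero vector. Modulo the translations that it contains, the algebra therefore has a unique fixed point $\xi(h)$. Uniqueness forces $\xi$ to be preserved by every step of the program. Hence a translation can be missing only if some linear combination of sensitivities has an evolution equation solved by a function of the state.

## 2 Overview

The argument has four stages.

- Section 3 fixes the model of computation and reduces memory to the rank of a Jacobian.
- Section 4 defines blocks and establishes Schur's lemma for them.
- Section 5 proves the fundamental lemma, which computes the rank for a direct sum of curved blocks.
- Section 6 finds such a direct sum inside the sensitivity of an arbitrary program.

Section 7 then supplies matching algorithms and an example.

## 3 Stream programs and online differentiators

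### 3.1 Stream programs

An *analytic stream program* consists of analytic maps $f:\mathbb R^p\times\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ and $\ell:\mathbb R^p\times\mathbb R^n\times\mathbb R^m\to\mathbb R$, together with an initial state $h_0$. We fix $\theta$ and omit it from the notation.

Write $f_x(h)=f(h,x)$, $A_x=\partial_hf_x$ and $B_x=\partial_\theta f_x$. For a word $w=(x_1,\dots,x_t)$, put $f_w=f_{x_t}\circ\dots\circ f_{x_1}$. Let $y_w(h)$ be the last output produced on $w$ from the state $h$.

The state $h_t=f_w(h_0)$ and its sensitivity are analytic functions of $w$, with

$$J_{t+1}=A_x(h_t)J_t+B_x(h_t),\qquad x=x_{t+1}. \tag{3.1}$$

We allow any constant $J_0$, so the initial state may depend on $\theta$. After a further word $v$, the output and its gradient are

$$y_v(h_t)\qquad\text{and}\qquad \partial_\theta y_v(h_t)+\partial_hy_v(h_t)\,J_t. \tag{3.2}$$

**Assumption 3.1.** From now on, programs satisfy the following conditions.

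- **(S.1)** *Generic invertibility.* The function $(h,x)\mapsto\det A_x(h)$ is not identically zero.
- **(S.2)** *Accessibility.* For some $t_0$, the map $h_{t_0}:\mathbb R^{mt_0}\to\mathbb R^n$ is a submersion somewhere.
- **(S.3)** *Observability.* For some $h$, the covectors $\partial_hy_v(h)$ span $(\mathbb R^n)^*$ as $v$ ranges over the nonempty words.

The last two conditions exclude state directions that the inputs cannot reach or the outputs cannot see.

Let $U$ be the set of $x$ for which $\det A_x$ is not identically zero in $h$. By (S.1), its complement is null.

If $h_t$ is a submersion somewhere, then its image has interior points. Hence $\det A_x(h_t)\not\equiv0$ for $x\in U$, and $h_{t+1}$ is a submersion somewhere too. So (S.2) holds for every $t\ge t_0$. We enlarge $t_0$ so that words of length at most $t_0$ suffice in (S.3).

### 3.2 Online differentiators

**Definition 3.2 (Online differentiator).** A *machine* has countably many control states. Each has finitely many real registers and one instruction, which does one of the following:

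- reads an input real into a new register;
- applies a differentiable function with open domain to some registers, and puts the result in a new register;
- branches on whether a register is negative, zero or positive;
- emits or discards a register.

A machine is an *online differentiator* if, for every $t$ and almost every input, it emits $y_t$ and $\nabla_\theta y_t$ before reading $x_{t+1}$. It *holds $M$ reals after step $t$* if it has $M$ registers just before that read.

Every program in the language of [13] runs on such a machine. A control state is the current term, with computed reals replaced by register names. Closures, recursive data and counters thus cost nothing beyond the reals that they contain. Constants, including $\theta$, are also free. Forward mode holds $n+np$ reals.

### 3.3 Memory and rank

Let $\rho_t$ be the maximal rank of the Jacobian of $w\mapsto(h_t,J_t)$. This rank is attained almost everywhere. The next lemma adapts Abelson's rank argument [1] to machines that branch.

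**Lemma 3.3 (Rank bound).** *For $t\ge t_0$ and almost every input, an online differentiator holds at least $\rho_t$ reals after step $t$.*

*Proof.* For words $w$ and $v$ of lengths $t$ and $t_0$, let $O(w,v)$ list the correct outputs and gradients during $v$.

Consider $n$ words $v_1,\dots,v_n$ of length $t_0$. Suppose that the covectors $\partial_hy_v(h_t)$ span, as $v$ ranges over their prefixes. Then (3.2) expresses $(O(w,v_i))_i$ as an immersion applied to $(h_t,J_t)$. Indeed, a variation that fixes the outputs fixes $h_t$, and if it also fixes the gradients, it fixes $J_t$.

By (S.2), (S.3) and analyticity, the spanning condition holds almost everywhere. Thus

$$\operatorname{rank}\ \partial_w\big(O(w,v_i)\big)_{i\le n}=\rho_t\quad\text{for almost all }(w,v_1,\dots,v_n). \tag{3.3}$$

Suppose that the machine holds $M<\rho_t$ reals on a set of positive measure. There are countably many finite sequences of control states. Hence, on some Borel set $E$ of pairs $(w,v)$ of positive measure, the machine follows one such sequence, is correct, and holds $M$ reals after step $t$.

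Deleting the branch instructions from this sequence gives differentiable maps $R$ and $\Psi$ with open domains. The map $R$ takes values in $\mathbb R^M$, and $O(w,v)=\Psi(R(w),v)$ on $E$.

The tuples with $(w,v_i)\in E$ for all $i$ have measure $\int|E_w|^n\,dw>0$, where $E_w$ is the section at $w$. We can therefore fix $v_1,\dots,v_n$ so that these memberships and (3.3) hold on a set of words $w$ of positive measure.

Choose a density point in that set. Two differentiable maps that agree on the set have the same derivative there. The derivative in (3.3) consequently factors through $DR$, which has rank at most $M$. This is a contradiction. ∎

## 4 Cocycles and blocks

This section makes state-dependent changes of basis precise and extracts the invariants that appear in the main theorem.

### 4.1 Cocycles

Let $K$ be the field of fractions of the complex-valued analytic functions on $\mathbb R^n$. Let $K_t$ be the corresponding field on $\mathbb R^{mt}$.

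Composition with an analytic map whose image has interior points sends nonzero functions to nonzero functions. We therefore have field embeddings

$$K\to K,\quad c\mapsto c^x:=c\circ f_x\quad(x\in U),\qquad\qquad K\to K_t,\quad c\mapsto c(h_t)\quad(t\ge t_0).$$

We apply them to matrices entrywise. They preserve rank.

A family $(c_x)_{x\in U}$ in $K$ is *admissible* if

$$c_x(h)=\frac{\gamma(h,x)}{\kappa(h)\,\kappa(f_x(h))}$$

for some analytic $\gamma$ and some nonzero analytic $\kappa$. Admissible families are closed under sums, products and partial derivatives.

**Definition 4.1 (Cocycle).** A *cocycle* of size $d$ is a family of matrices $\alpha_x\in GL_d(K)$ with admissible entries. Put $\varphi_x(z)=\alpha_x^{-1}z^x$ for $z\in K^d$. All conditions below are required for every $x\in U$.

- A $K$-subspace $S\subseteq K^d$ is *invariant* if $\varphi_x(S)\subseteq S$. By counting dimensions, this means that $\alpha_xS$ is the span of $S^x$.
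- The cocycle is *irreducible* if its only invariant subspaces are $0$ and $K^d$.
- A *morphism* $\alpha\to\alpha'$ is a matrix $g$ over $K$ with $g^x\alpha_x=\alpha'_xg$. Equivalently, $g\varphi_x=\varphi'_xg$.
- A *coboundary* is a family of the form $\xi^x-\alpha_x\xi$, with $\xi\in K^d$.

For $w=(x_1,\dots,x_t)\in U^t$, let $\alpha_w(h)$ be the product of the matrices $\alpha_{x_t},\dots,\alpha_{x_1}$, each evaluated at the state in which its input is read on the run from $h$.

**Definition 4.2 (Curved).** A cocycle is *curved* if there are a word $w\in U^t$ and a variation $\eta=\sum_\nu\eta_\nu\,\partial/\partial w_\nu$, with $\eta_\nu\in K$, such that $\eta f_w=0$ and $\eta\alpha_w\ne0$.

**Lemma 4.3 (Constants and Schur's lemma).**

1. *If $c\in K$ satisfies $c^x=c$ for all $x\in U$, then $c\in\mathbb C$.*
2. *A morphism between irreducible cocycles is zero or invertible. An endomorphism of an irreducible cocycle is a complex scalar.*
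3. *For a cocycle of size $d$, the vectors $\xi$ with $\xi^x=\alpha_x\xi$ for all $x\in U$ form a complex vector space of dimension at most $d$.*

*Proof.* (1) Write $c=\gamma/\kappa$. Then

$$\gamma(f_w(h))\,\kappa(h)=\kappa(f_w(h))\,\gamma(h)$$

for $w\in U^{t_0}$, and by continuity for all words of that length. Choose $h$ near $h_0$ such that $\kappa(h)\neq0$ and $w\mapsto f_w(h)$ is a submersion somewhere. Then $\gamma-c(h)\kappa$ vanishes on an open set, and hence everywhere.

(2) Kernels and images of morphisms are invariant, which proves the first claim. If $g$ is an endomorphism, then $g^x$ is conjugate to $g$. By (1), its characteristic polynomial has complex coefficients. For a root $\lambda$, the morphism $g-\lambda$ is singular, so it is zero.

(3) Suppose that some $\mathbb C$-independent solutions are $K$-dependent. Take a shortest relation, normalised so that one coefficient is $1$. Applying $\varphi_x$ and subtracting gives a shorter relation, which must be trivial. By (1), all the coefficients are complex numbers, a contradiction. ∎

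### 4.2 The blocks of a program

The state Jacobian $A$ is a cocycle. Choose a maximal chain of invariant subspaces of $K^n$. Let the columns of $G\in GL_n(K)$ be a basis adapted to this chain, and put

$$\tilde A_x=(G^x)^{-1}A_xG,\qquad \tilde B_x=(G^x)^{-1}B_x,\qquad \tilde J_t=G(h_t)^{-1}J_t.$$

These matrices again satisfy (3.1), and $\tilde A$ is block upper triangular.

Its diagonal blocks $\alpha^1,\dots,\alpha^s$ are irreducible cocycles, which we call the *blocks* of the program. By the Jordan–Hölder theorem, they are unique up to order and isomorphism. Let $d_k$ be the size of $\alpha^k$, and let $e_k$ be the number of blocks isomorphic to it. Then

$$\sum_kd_k=n,\qquad d_ke_k\le n. \tag{4.1}$$

On $\tilde A$, $\tilde B$ and $\tilde J$, a superscript $k$ selects the $k$-th group of rows, and a superscript $>k$ selects all later groups. A second superscript selects columns.

**Definition 4.4 (Parameters entering at a block).** For $0\le k\le s$, let $P_k$ be the space of $u\in\mathbb C^p$ for which some vector $\xi$ over $K$ satisfies

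$$\xi^x=\tilde A_x^{>k,>k}\,\xi+\tilde B_x^{>k}u\qquad\text{for all }x\in U. \tag{4.2}$$

Triangularity gives $P_0\subseteq\dots\subseteq P_s=\mathbb C^p$. We say that $r_k=\dim P_k-\dim P_{k-1}$ parameters *enter at block $k$*, and we put $r=\sum_kr_k$.

The elements of $P_0$ are the *removable* directions. In the original basis, they are the $u$ for which $\xi\circ f_x=A_x\xi+B_xu$ has a solution. This equation says that perturbing $\theta$ by $\varepsilon u$ agrees, to first order, with conjugating the step by $h\mapsto h+\varepsilon\xi(h)$. In particular, $r=p-\dim P_0$ does not depend on $G$.

## 5 Holonomy and the fundamental lemma

We now show that recurrences driven by curved blocks are functionally independent as soon as their forcing terms are linearly independent modulo coboundaries.

**Theorem 5.1 (Fundamental lemma).** *Let $\alpha^j$ be finitely many pairwise non-isomorphic, irreducible, curved cocycles, of sizes $d_j$. Let $\beta^j$ be admissible families of $d_j\times q_j$ matrices. Assume that the columns of each $\beta^j$ are $\mathbb C$-linearly independent modulo the coboundaries of $\alpha^j$.*

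*For $t\ge t_0$, let $Z^j_t$ be matrices over $K_t$ such that $\kappa(h_t)Z^j_t$ is analytic, for some nonzero analytic $\kappa$, and*

$$Z^j_{t+1}=\alpha^j_x(h_t)\,Z^j_t+\beta^j_x(h_t),\qquad x=x_{t+1}.$$

*Then, for all large $t$, the Jacobian of $\zeta_t=(h_t,(Z_t^j)_j)$ has rank $n+\sum_jd_jq_j$ over $K_t$.*

### 5.1 Fixed points of affine Lie algebras

We use two facts about finite-dimensional Lie algebras and modules in characteristic zero [10, Chapter III].

- A Lie algebra with a faithful semisimple module is the direct sum of its centre and a semisimple ideal.
- *Whitehead's first lemma.* Let $c$ be a linear map from a semisimple Lie algebra to one of its modules, satisfying
$$c([a,a'])=a\,c(a')-a'c(a). \tag{5.1}$$
Then $c(a)=az$ for some vector $z$.

The following consequence is also classical [8].

**Lemma 5.2.** *Let $V$ be a finite-dimensional $K$-space. Suppose that a Lie algebra $\mathfrak g\subseteq\mathfrak{gl}(V)$ acts semisimply and kills no nonzero vector. Let $W$ be a quotient module of $V$. Then $\mathfrak g$ kills no nonzero vector of $W$, and every linear $c:\mathfrak g\to W$ satisfying (5.1) has the form $c(a)=az$.*

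*Proof.* The module $W$ is isomorphic to a summand of $V$. This proves the first claim and lets us assume that $W$ is simple.

If a central element $a_0$ acts nontrivially on $W$, it acts invertibly. Then (5.1) gives $c(a)=a\,a_0^{-1}c(a_0)$.

Otherwise, (5.1) gives $\mathfrak g\,c(a_0)=0$ for every central $a_0$. So $c$ vanishes on the centre, and Whitehead's lemma applies to the semisimple ideal. ∎

### 5.2 Tangent fields

Adopt the hypotheses of Theorem 5.1, and discard any $j$ with $q_j=0$. Put $V=\bigoplus_jK^{d_j\times q_j}$. The tuple $\alpha=(\alpha^j)_j$ acts on $V$ by left multiplication, and $\beta_x=(\beta_x^j)_j$ lies in $V$. Write

$$F_x(h,z)=\big(f_x(h),\ \alpha_x(h)z+\beta_x(h)\big),$$

so that $\zeta_{t+1}=F_x(\zeta_t)$.

An *affine field* is a vector field

$$Y(h,z)=\big(v(h),\ a(h)z+b(h)\big),\qquad v\in K^n,\quad a\in\prod_j\mathfrak{gl}_{d_j}(K),\quad b\in V.$$

We denote it by $(v,a,b)$. For $x\in U$, define the *pullback* of $Y$ and the *input fields* by

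$$F_x^*Y=(DF_x)^{-1}(Y\circ F_x),\qquad Y_{x,i}=(DF_x)^{-1}\partial_iF_x,$$

where $\partial_i$ differentiates in the $i$-th coordinate of $x$. These are again affine fields, because

$$DF_x(\delta h,\delta z)=\big(A_x\delta h,\ \alpha_x\delta z+(\partial_{\delta h}\alpha_x)z+\partial_{\delta h}\beta_x\big).$$

In particular,

$$F_x^*(0,a,b)=\big(0,\ a^*,\ \alpha_x^{-1}(a^x\beta_x+b^x)\big),\qquad a^*:=\alpha_x^{-1}a^x\alpha_x. \tag{5.2}$$

The entries of $D\zeta_{t+1}$ and $Y(\zeta_{t+1})$ have denominators of the form $\kappa'(h_{t+1})$, with $\kappa'$ nonzero and analytic. These denominators remain nonzero in $K_t$ when the last input is fixed at some $x\in U$. We may therefore fix that input, and doing so cannot increase the rank of a matrix. The chain rule then gives

$$D\zeta_{t+1}(w,x)=DF_x(\zeta_t)\,\big[\,D\zeta_t\mid Y_{x,1}(\zeta_t)\ \cdots\ Y_{x,m}(\zeta_t)\,\big]. \tag{5.3}$$

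Since $DF_x(\zeta_t)$ is invertible over $K_t$, the rank of $D\zeta_t$ is nondecreasing in $t$. It is bounded, so it takes a constant value $\sigma$ for all $t$ from some $t_1$ onwards.

Call an affine field $Y$ *tangent* if $Y(\zeta_t)$ lies in the $K_t$-span of the columns of $D\zeta_t$ for every $t\ge t_1$. The tangent fields form a $K$-vector space.

**Lemma 5.3 (Closure).** *Input fields are tangent, and pullbacks of tangent fields are tangent. If $(0,a,b)$ and $(0,a',b')$ are tangent, then so is $(0,[a,a'],ab'-a'b)$.*

*Proof.* Let $t\ge t_1$. The left side of (5.3) has rank at most $\sigma$, while $D\zeta_t$ already has rank $\sigma$. Hence the input fields are tangent.

If $Y$ is tangent, then $[D\zeta_{t+1}\mid Y(\zeta_{t+1})]$ has rank $\sigma$. Fix the last input at $x$ and multiply by $DF_x(\zeta_t)^{-1}$. The resulting matrix has rank at most $\sigma$ and contains both $D\zeta_t$ and $(F_x^*Y)(\zeta_t)$. Hence $F_x^*Y$ is tangent.

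For the last claim, write $\zeta_t=(h_t,z_t)$. Tangency provides vector fields $\eta,\eta'$ on $\mathbb R^{mt}$, with coefficients in $K_t$, such that

$$\eta h_t=\eta'h_t=0,\qquad \eta z_t=a(h_t)z_t+b(h_t),\qquad \eta'z_t=a'(h_t)z_t+b'(h_t).$$

Both fields kill every function of $h_t$. Their commutator $\eta'\eta-\eta\eta'$ therefore kills $h_t$ and sends $z_t$ to $[a,a'](h_t)\,z_t+(ab'-a'b)(h_t)$. ∎

### 5.3 The holonomy algebra

Define the *holonomy algebra*, its linear part and its translations by

$$\mathfrak h=\{(a,b)\mid(0,a,b)\text{ is tangent}\},\qquad \mathfrak g=\{a\mid(a,b)\in\mathfrak h\text{ for some }b\},\qquad N=\{b\mid(0,b)\in\mathfrak h\}.$$

By Lemma 5.3, $\mathfrak g$ is a Lie algebra over $K$ and $\mathfrak gN\subseteq N$. By (5.2), $N$ is invariant.

For each $x\in U$, the map $a\mapsto a^*$ sends $\mathfrak g$ into itself and preserves linear independence. Its image therefore spans $\mathfrak g$. It also satisfies

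$$\varphi_x(az)=a^*\varphi_x(z). \tag{5.4}$$

**Lemma 5.4.** *The algebra $\mathfrak g$ acts semisimply on $V$ and kills no nonzero vector.*

*Proof.* It suffices to treat one column $V_j=K^{d_j}$. Let $\mathfrak g_j$ be the image of $\mathfrak g$ in $\mathfrak{gl}(V_j)$, and let $\mathcal A$ be the unital associative algebra that it generates.

In characteristic zero, the radical $\mathfrak r$ of $\mathcal A$ is the kernel of the form $\operatorname{tr}(aa')$. The map $a\mapsto a^*$ sends $\mathcal A$ onto a spanning subset of itself, and $\operatorname{tr}(a^*a'^*)=\operatorname{tr}(aa')^x$. It consequently preserves $\mathfrak r$.

By (5.4), the subspace $\mathfrak rV_j$ is invariant. It is proper because $\mathfrak r$ is nilpotent, so irreducibility gives $\mathfrak r=0$. Thus $V_j$ is a semisimple module.

Next, take $w$ and $\eta$ witnessing that $\alpha^j$ is curved, and let $F_w$ be the composite of the maps $F_x$ along $w$. By the chain rule, each field $(DF_w)^{-1}\partial F_w/\partial w_\nu$ is an iterated pullback of an input field. Hence $(DF_w)^{-1}\eta F_w$ is tangent.

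Since $\eta f_w=0$, this field has the form $(0,a,b)$. The $j$-th component of $a$ is $(\alpha^j_w)^{-1}\eta\alpha^j_w\neq0$. So $\mathfrak g_jV_j$ is nonzero. It is invariant by (5.4), and therefore equals $V_j$. A semisimple module with this property has no trivial summand. ∎

### 5.4 Proof of the fundamental lemma

*Proof of Theorem 5.1.* Define $c:\mathfrak g\to V/N$ by $c(a)=b+N$ for $(a,b)\in\mathfrak h$. This map is well defined and linear, and it satisfies (5.1) by Lemma 5.3. Lemmas 5.2 and 5.4 give $\xi\in V$ such that

$$a\xi+b\in N\qquad\text{for all }(a,b)\in\mathfrak h. \tag{5.5}$$

Fix $x\in U$ and $(a,b)\in\mathfrak h$. Applying (5.5) to the pullback (5.2), and applying $\varphi_x$ to (5.5), we obtain

$$\alpha_x^{-1}\big(a^x(\alpha_x\xi+\beta_x)+b^x\big)\in N,\qquad \alpha_x^{-1}\big(a^x\xi^x+b^x\big)\in N.$$

The difference of these vectors is $a^*\delta_x$, where

$$\delta_x=\alpha_x^{-1}(\alpha_x\xi+\beta_x-\xi^x).$$

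The elements $a^*$ span $\mathfrak g$, so $\mathfrak g$ kills the class of $\delta_x$ in $V/N$. By Lemma 5.2, $\delta_x\in N$.

Suppose that $N\ne V$, and choose a maximal proper invariant subspace $N'\supseteq N$. Some column $V_j$ of $V$ is not contained in $N'$. Irreducibility and maximality give $V=N'\oplus V_j$.

The projection onto $V_j$ is a nonzero morphism that kills $N$. By Lemma 4.3(2), it has the form $z\mapsto z^j\lambda$ for some nonzero $\lambda\in\mathbb C^{q_j}$, where $z^j$ is the $j$-th matrix in $z$. Applying it to $\delta_x$ gives

$$\beta^j_x\lambda=(\xi^j\lambda)^x-\alpha_x^j(\xi^j\lambda)\qquad\text{for all }x\in U.$$

This contradicts the independence of the columns of $\beta^j$ modulo coboundaries.

Hence $N=V$. For $t\ge t_1$, the column span of $D\zeta_t$ thus contains every vector with zero $h$-component. It also projects onto $K_t^n$, by accessibility. It is therefore the whole space. ∎

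## 6 The memory of online AD

We can now state and prove the main result. We write $a^+=\max(a,0)$.

**Theorem 6.1 (Memory of online AD).** *Let an analytic stream program satisfy Assumption 3.1, and let $d_k,e_k,r_k,r$ be as in Section 4.2. There is a time $T$ such that, for every online differentiator, every $t\ge T$ and almost every input, the number $M$ of reals held after step $t$ satisfies the following bounds.*

1. *In all cases,*
$$M\ \ge\ n+\sum_{k:\ \alpha^k\text{ curved}}\frac{d_k}{e_k}\,(r_k-n)^+ .$$
2. *If all blocks are curved and have size at least $d$, then*
$$M\ \ge\ n+(r-n)^+\min_k\frac{d_k}{e_k}\ \ge\ n+(r-n)\frac{d^2}{n}.$$
3. *If there is a single block and it is curved, then $M\ge n+nr$. If moreover no nonzero direction is removable, forward mode uses the least possible memory.*

Theorem 5.1 does not apply directly, because the sensitivity in one block is driven by the sensitivities in later blocks. We proceed in three steps.

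- We restart the program at a state where all relevant functions are defined.
- For each block, we select parameter directions whose sensitivities in the later blocks are functions of the state.
- We apply Theorem 5.1 to one block from each isomorphism class.

### 6.1 Restarting at a regular state

By Lemma 4.3(3), the solutions $(u,\xi)$ of (4.2) form a finite-dimensional complex space for each $k$. Choose a common denominator $\kappa$ for all these $\xi$ and for the entries of $G$ and $G^{-1}$.

Almost every state $h_*$ has the following two properties.

- The map $w\mapsto f_w(h_*)$ on words of length $t_0$ is a submersion somewhere. Indeed, the minor that witnesses (S.2) is a nonzero analytic function of the starting state.
- For every $t\ge0$, the function $w\mapsto\kappa(f_w(h_*))$ on words of length $t$ is not identically zero. Indeed, $\kappa\circ f_w\not\equiv0$ for each fixed $w\in U^t$.

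The image of $h_{t_0}$ has interior points, so it contains such a state. Fix the first $t_0$ inputs so as to reach it. Fixing inputs can only lower the rank in Lemma 3.3, and the invariants of Section 4.2 do not depend on the initial condition.

After shifting time, we may therefore assume that $h_0$ has both properties and that $J_0$ is some constant matrix.

### 6.2 Isolating the blocks

Let $Q_k\subseteq P_k$ consist of the $u$ for which (4.2) has a solution with $\xi(h_0)=\tilde J_0^{>k}u$. Choose such a solution $\xi_u$ linearly in $u\in Q_k$. Induction on $t$, using (3.1) and (4.2), gives

$$\tilde J_t^{>k}u=\xi_u(h_t).$$

For $k\geq1$ and $u\in Q_k$, it follows that

$$\tilde J^k_{t+1}u=\alpha^k_x(h_t)\,\tilde J^k_tu+\beta^{k,u}_x(h_t),\qquad \beta_x^{k,u}:=\tilde A_x^{k,>k}\xi_u+\tilde B^k_xu. \tag{6.1}$$

The family $\beta^{k,u}$ is admissible and depends linearly on $u$. Let $Q_k'$ be the subspace of $Q_k$ on which it is a coboundary of $\alpha^k$, and put $q_k=\dim Q_k-\dim Q_k'$.

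**Lemma 6.2 (Counting).** *We have $q_k\ge r_k-n$ for each $k$, and $\sum_kq_k\ge r-n$. If $s=1$, then $q_1=r$.*

*Proof.* For $u\in Q'_k$, choose $\chi_u$ linearly in $u$ such that $\beta_x^{k,u}=\chi_u^x-\alpha_x^k\chi_u$. The stacked vector $(\chi_u,\xi_u)$ solves (4.2) with $k-1$ in place of $k$. Hence $Q_k'\subseteq P_{k-1}$, and $\chi_u$ is defined at $h_0$.

If in addition $\chi_u(h_0)=\tilde J_0^ku$, then $u\in Q_{k-1}$. This imposes at most $d_k$ linear conditions, so

$$\dim Q_k'\le\dim Q_{k-1}+d_k.$$

Summing over $k$, and using $Q_s=\mathbb C^p$ and $Q_0\subseteq P_0$, we get

$$\sum_kq_k\ \ge\ p-\dim Q_0-n\ \ge\ r-n.$$

Next, choose solutions of (4.2) linearly on all of $P_k$. The requirement at $h_0$ imposes at most $n$ conditions, so $\dim Q_k\ge\dim P_k-n$. Together with $Q'_k\subseteq P_{k-1}$, this gives $q_k\ge r_k-n$.

Finally, if $s=1$, then $Q_1=\mathbb C^p$ and $Q_1'=P_0$. ∎

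### 6.3 Proof of the main theorem

*Proof of Theorem 6.1.* Among the curved blocks in each isomorphism class, choose one with the largest $q_k$. For each chosen $k$, let $Z_t^k$ have the columns $\tilde J^k_tu$, where $u$ runs through a basis of a complement of $Q_k'$ in $Q_k$.

By (6.1), these matrices satisfy the hypotheses of Theorem 5.1. They are analytic functions of $(h_t,J_t)$ wherever $\kappa(h_t)\ne0$. Hence, for all large $t$,

$$\rho_t\ \ge\ n+\sum_{k\text{ chosen}}d_kq_k\ \ge\ n+\sum_{k:\ \alpha^k\text{ curved}}\frac{d_k}{e_k}\,q_k .$$

Lemma 3.3 turns this into a bound on $M$. The three claims follow from the three parts of Lemma 6.2, since $q_k\ge0$ and since (4.1) gives $d_k/e_k\ge d_k^2/n$. ∎

**Corollary 6.3 (Square-root law).** *Under Assumption 3.1, suppose that all blocks are curved and that $r\ge2n$. Suppose that some online differentiator holds at most $Cr$ reals after every step. Then some block satisfies $d_k\le2Ce_k$, and hence $d_k\le\sqrt{2Cn}$. If the blocks are pairwise non-isomorphic, then some block has size at most $2C$.*

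*Proof.* Theorem 6.1(2) gives $Cr\ge(r/2)\min_kd_k/e_k$. Now apply (4.1). ∎

**Remark 6.4.** Theorem 6.1(3) fails without curvature. Take $f=h+x+\theta$ and $\ell=h$, with $J_0=0$. Then $n=r=1$, but $J_t=t$ can be kept in the control state.

## 7 Matching algorithms and an example

### 7.1 Sharpness of the square-root law

**Proposition 7.1.** *Let $d,e,l\ge1$, $n=de$ and $r=le$. There is a polynomial stream program satisfying Assumption 3.1 that has $n$ state variables, $e$ curved blocks of size $d$, $r$ parameters and no nonzero removable direction. It has an online differentiator that holds $n+rd^2/n$ reals.*

*Proof.* Take a state $H\in\mathbb R^{d\times e}$, a parameter $\Theta\in\mathbb R^{l\times e}$ and $H_0=0$. On matrix inputs $(X,Y,C,Q)$ of the appropriate shapes, put

$$f=XH+Y\Theta+C,\qquad \ell=\operatorname{tr}(Q^{\mathsf T}H).$$

The inputs $X$, $C$ and $Q$ give (S.1), (S.2) and (S.3), respectively. The state Jacobian consists of $e$ copies of the cocycle $X$.

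This cocycle is irreducible. Taking $X=I$ shows that the reduced echelon basis of an invariant subspace is unchanged by all translations of $H$, so it is constant. The subspace is then stable under every invertible $X$, so it is trivial.

The cocycle is curved, as the variation $\delta X=I$, $\delta C=-H$ shows.

Suppose that $u\in\mathbb C^{l\times e}$ is removable, so that $\xi(XH+Y\Theta+C)=X\xi(H)+Yu$. Replacing $(Y,C)$ by $(0,Y\Theta+C)$ leaves the left side unchanged. Hence $Yu=0$ for all $Y$, and $u=0$.

Finally, maintain $S_t\in\mathbb R^{d\times l}$ by $S_0=0$ and $S_t=XS_{t-1}+Y$. Induction gives $J_tu=S_tu$, so $\nabla_\Theta y_t=S_{t-1}^{\mathsf T}Q$. Storing $H_t$ and $S_t$ takes $n+dl=n+rd^2/n$ reals. ∎

This exceeds the lower bound $n+(r-n)d^2/n$ by exactly $d^2$. For $d=e=\sqrt n$, the memory is $n+r$, although every block has size $\sqrt n$.

### 7.2 Near-optimal AD for block-diagonal programs

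The same sharing is close to optimal for every program of the following kind.

**Theorem 7.2.** *Under Assumption 3.1, suppose that a real-valued $G$ makes $\tilde A$ block diagonal. Suppose also that the blocks are irreducible and curved, and that any two are equal or non-isomorphic. Index the distinct blocks by $j$. Let $q_j$ be the dimension, modulo coboundaries, of the complex span of the columns of all $\tilde B^k$ with $\alpha^k=\alpha^j$.*

1. *For all large $t$ and almost every input, every online differentiator holds at least $n+\sum_jd_jq_j$ reals.*
2. *For almost every initial state, some online differentiator holds at most $n+\sum_jd_jq_j+\sum_jd_j^2$ reals. It uses finitely many functions from $K$ as additional primitives.*

*Proof.* For each $j$, select $q_j$ of these columns, $\beta^{(1)},\dots,\beta^{(q_j)}$, that form a basis modulo coboundaries. Let $z_t^{(i)}$ be the corresponding columns of the matrices $\tilde J^k_t$. Theorem 5.1 and Lemma 3.3 give (1).

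Every other column $\beta$ belonging to $\alpha^j$ can be written as

$$\beta_x=\sum_ic_i\beta_x^{(i)}+\chi^x-\alpha^j_x\chi .$$

Taking real parts, we may assume that the $c_i$ and $\chi$ are real. Let $z_t$ be the corresponding column of sensitivities, and put

$$\epsilon_t=z_t-\sum_ic_iz_t^{(i)}-\chi(h_t).$$

As in Section 6.1, for almost every initial state and almost every input, no denominator vanishes along the run. We then have $\epsilon_{t+1}=\alpha_x^j(h_t)\epsilon_t$, so $\epsilon_t=\alpha_w^j(h_0)\epsilon_0$.

The machine maintains $h_t$, the selected columns and the matrices $\alpha^j_w(h_0)$. From these it reconstructs $\tilde J_t$, then $J_t$, and then the gradient. This proves (2). ∎

### 7.3 A sparse symplectic integrator

We illustrate Theorem 6.1(3) on a program that is sparse, reversible and symplectic. Take $l$ pendula coupled along the edges $E$ of a connected graph, with potential

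$$W(b)=\sum_i\omega_i(1-\cos b_i)+\tfrac12\sum_{ij\in E}k_{ij}(b_i-b_j)^2 .$$

The parameters are the $\omega_i$ and $k_{ij}$, at any nonzero values. The state $(a,b)$ consists of two consecutive positions. The input consists of a force $x$ and a measurement vector $c$. The Störmer–Verlet step is

$$f(a,b)=\big(b,\ 2b-a-\nabla W(b)+x\big),\qquad \ell=\langle c,b\rangle,\qquad A(b)=\begin{pmatrix}0&I\\-I&2I-\nabla^2W(b)\end{pmatrix}.$$

We have $\det A=1$, and two steps suffice for (S.2) and (S.3).

*There is a single block.* The force determines the next position $b'$ freely. An invariant subspace therefore satisfies $A(b)S(a,b)=S(b,b')$ for almost all $a,b,b'$. The left side does not involve $b'$, so $S$ depends only on its first argument. The right side does not involve $a$, so $S$ is constant.

Differences of the matrices $A(b)$ show that $S$ is stable under projection onto each of the last $l$ coordinates. Thus $S=S'\oplus S''$, where $S''$ is a coordinate subspace. Stability under $A(b)$ gives $S'=S''$ and $\nabla^2W(b)S''\subseteq S''$. Since the graph is connected, $S$ is trivial.

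*The block is curved.* Along three steps with new positions $b^{(1)},b^{(2)},b^{(3)}$, vary $b^{(1)}$ while fixing the other two. This fixes the final state and changes $A(b^{(2)})A(b^{(1)})A(b)$.

*No nonzero direction is removable.* Suppose that

$$\xi(b,b')=A(b)\xi(a,b)-\big(0,\nabla\partial_uW(b)\big).$$

The argument used for $S$ shows that $\xi$ is constant. The equation then gives $\xi=(v,v)$ and $\nabla^2W(b)v+\nabla\partial_uW(b)=0$. The first summand is even in $b$ and the second is odd, so both vanish. Hence $u=0$.

Every online differentiator therefore eventually holds all $2l(1+l+|E|)$ reals of forward mode, on almost every input. For a chain of pendula this is $4l^2$ reals, while one step of the simulation takes $O(l)$ operations.

## 8 Related Work

Our starting point is [13], which supplies the language, the correctness of dual numbers AD and the proposal to use streams for online learning. That paper does not study the memory needed to differentiate a stream.

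Williams and Zipser [18] describe RTRL. Exact savings for elementwise recurrences go back to Mozer [15] and were developed for modern architectures in [9, 19]. Elsayed, Pham and Mahmood [5] give a recent account of these savings and of their failure under stacking. Irie, Gopalakrishnan and Schmidhuber [9] also observe that certain one-layer linear Transformers have tractable RTRL.

The algorithm of Proposition 7.1 uses familiar ideas. Sharing sensitivity equations is classical for linear systems [6], and Kronecker structure in RTRL appears in [16]. What we add is that this saving is the best possible for the given block size, up to an additive $d^2$, within the class of Theorem 1.1.

A separate line of work approximates the sensitivity [3, 14, 16, 17]. The closest optimality result we found is that of Benzing et al. [3], who minimise variance among unbiased Kronecker-sum approximations of a fixed format. Our bounds concern exact gradients and impose no format on the stored data. We know of no published bound that derives the necessary memory from the block structure of an arbitrary program.

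The proof draws on three older sources.

- Bounding the number of transmitted reals by a Jacobian rank is due to Abelson [1].
- The input fields and their pullbacks come from the accessibility theory of Jakubczyk and Sontag [11]. Viewing their vertical part as holonomy follows the theory of connections [2].
- The principle that relations between solutions of inhomogeneous linear equations reduce to linear relations modulo coboundaries belongs to differential and difference Galois theory. See Kolchin [12], Bertrand [4], and Hardouin and Singer [7].

Section 5.4 is modelled on the last principle. The Galois-theoretic results establish algebraic independence, which does not by itself imply a need for real registers: the sensitivity $J_t=t$ in Remark 6.4 requires none. Theorem 5.1 shows that curvature gives independence as functions of the inputs at each fixed large time, which is what a memory bound requires.

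Natural cases remain open. They include programs whose state Jacobian is everywhere singular, an exact formula for block-triangular programs, and an explicit bound on the time $T$ in Theorem 6.1.
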